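\documentclass[11pt]{amsart}
\usepackage{fullpage,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\PD}{{\rm PD}}
\newcommand{\mlt}{{\rm mlt}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Mat}{\operatorname{Mat}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\End}{\operatorname{End}}

\title{Maximum likelihood estimation for matrix normal models via two dimension counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Derksen and Makam determined the sample sizes for which a matrix normal model almost surely has a bounded likelihood, a maximum likelihood estimate, and a unique such estimate. We give a short, self-contained proof of their theorem that treats the real and complex models at the same time. It rests on two dimension counts, one for invariant subspaces and one for endomorphisms, and on the convexity of a sum of exponentials. No theorem of invariant theory or of quiver representation theory is needed.
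\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

To fit a statistical model by maximum likelihood, one needs enough data for the likelihood to have a maximum, and preferably only one. For matrix-valued data, a standard choice is the \emph{matrix normal model}, in which the covariance is a Kronecker product of a row factor and a column factor. This model can be fitted from very few samples, but the exact number depends on the arithmetic of the matrix dimensions.

Soloveychik and Trushin \cite{ST} proved that more than $p/q+q/p$ real samples of size $p\times q$ almost surely give a unique Maximum Likelihood Estimate (MLE). Drton, Kuriki and Hoff \cite{DKH} settled the case of two real samples using the canonical form of a matrix pencil. Am\'endola, Kohn, Reichenbach and Seigal \cite{AKRS} translated the general problem into invariant theory, and Derksen and Makam \cite{DM} then solved it completely.

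The proof in \cite{DM} combines this translation with King's stability criterion \cite{King}, Kac's description of roots \cite{Kac}, and Schofield's theorems on general representations \cite{Schofield}. It works over $\C$ and reaches $\R$ through results on real algebraic groups. A second proof, due to Derksen, Makam and Walter \cite{DMW}, also covers tensors. It uses castling transforms together with theorems of Andreev--Vinberg--Elashvili, Elashvili and Popov on generic stabilizers.

\subsubsection*{\bf Summary of the proof}
We prove the full theorem of \cite{DM} with linear algebra and calculus. Let $m$ be the number of samples, let $d=\gcd(p,q)$, and let $\Delta=p^2+q^2-mpq$. The likelihood is controlled by a condition on subspaces called stability. A count of subspaces shows that almost all data are stable if $\Delta<0$, and also if $\Delta\le 1$ and $d=1$. A count of endomorphisms shows that stable data can exist only if $\Delta\le d$, and this rules out a bounded likelihood when $\Delta>d^2$. In the two remaining cases, $\Delta=d^2$ and $\Delta=0$, we split almost all data explicitly into stable blocks. There is no induction on the dimensions, no classification of roots or stabilizers, and no passage between $\R$ and $\C$.

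\subsection{Real and complex Gaussian models}
Throughout, $K=\R$ or $\C$, and $m,p,q$ are positive integers. We write $\dag$ for the adjoint and $\PD_n$ for the set of positive definite $n\times n$ matrices over $K$. A centered Gaussian model is given by a set $\mathcal M\subseteq\PD_n$ of concentration matrices. With the normalization of \cite{DM}, the log-likelihood of samples $Y=(Y_1,\dots,Y_m)$ is
$$
l_Y(\Psi)=\frac m2\log\det\Psi-\frac12\sum_{i=1}^m\langle Y_i,\Psi Y_i\rangle .
$$
An MLE given $Y$ is a maximizer of $l_Y$ on $\mathcal M$. The phrases ``almost surely'' and ``almost all'' refer to Lebesgue measure on the space of data. The threshold $\mlt_b$ is the least sample size from which on $l_Y$ is almost surely bounded above. The thresholds $\mlt_e$ and $\mlt_u$ are defined in the same way for existence and for unique existence of an MLE.

\subsection{Matrix normal models and main results}
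The matrix normal model is
$$
\mathcal M_K(p,q)=\{\Psi_1\otimes\Psi_2\ |\ \Psi_1\in\PD_p,\ \Psi_2\in\PD_q\}.
$$
Its samples lie in the space $\Mat_{p,q}$ of $p\times q$ matrices over $K$, with inner product $\langle X,X'\rangle=\Tr(X^\dag X')$. The element $\Psi_1\otimes\Psi_2$ acts by $X\mapsto\Psi_1X\Psi_2^\top$. So the model consists of the operators $X\mapsto PXQ$ with $P\in\PD_p$ and $Q\in\PD_q$. We keep the notation
$$
d=\gcd(p,q),\qquad (p',q')=(p/d,\,q/d),\qquad \Delta=\Delta(p,q)=p^2+q^2-mpq .
$$

\begin{theorem}[Derksen--Makam \cite{DM}]\label{thm:main}
Let $K=\R$ or $\C$, and consider data $Y\in\Mat_{p,q}^m$ for the model $\mathcal M_K(p,q)$.
\begin{enumerate}
\item If $\Delta<0$, then almost surely there is exactly one MLE.
\item If $\Delta=0$ or $\Delta=d^2$, then almost surely there is an MLE. It is almost surely unique if and only if $d=1$.
\item Otherwise $l_Y$ is unbounded above for every $Y$, so there is never an MLE.
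\end{enumerate}
\end{theorem}

Since $\Delta=d^2\Delta(p',q')$ is a multiple of $d^2$, the third case is the case $\Delta>d^2$. The threshold formulas of \cite{DM} follow, including the equality $\mlt_b=\mlt_e$ conjectured in \cite{DKH}.

\begin{corollary}[\cite{DM}]\label{cor:thresholds}
Let $r=(p^2+q^2-d^2)/pq$. For $\mathcal M_K(p,q)$ we have
$$
\mlt_b=\mlt_e=\lceil r\rceil,\qquad
\mlt_u=\begin{cases}\lceil r\rceil&\text{if }d=1,\\ \lfloor p/q+q/p\rfloor+1&\text{if }d>1.\end{cases}
$$
\end{corollary}

\subsection{Sources of the ideas}
The individual tools are known, and we reprove each in the form that we need. Proposition~\ref{prop:likelihood} is the easily used direction of the correspondence in \cite{AKRS}, and is close to \cite[Theorems~3.1 and~3.3]{DKH} and \cite[Lemma~4]{ST}. Its proof uses the convexity found by Kempf and Ness \cite{KN} and Wiesel \cite{Wiesel}, and King's filtration by weights \cite{King}. The count of subspaces is the elementary half of Schofield's criterion for subrepresentations \cite{Schofield}. Counts of this kind occur in \cite{BD,ST,Reineke}, and part (1) of the theorem over $\R$ is already in \cite{ST}. The lower bound on the dimension of an endomorphism algebra is Tits's classical argument. It is standard in quiver theory, as are Schur's lemma for stable objects and the open orbit behind Proposition~\ref{prop:real}; see \cite{Kac,King}. Pencils are used as in \cite{DKH}. Stability of tuples of complex matrices was studied much earlier by Dr\'ezet \cite{Drezet}.

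The contribution here is the observation that these elementary pieces suffice. Three points make this work. The identity \eqref{eq:identity} extends the count of subspaces to the coprime case $\Delta=1$. A divisibility argument makes the count of endomorphisms work over $\R$. Finally, the formula \eqref{eq:iso} decomposes the data over the ground field itself.

\subsection{Organization}
Section~\ref{sec:stability} relates stability to the likelihood. Section~\ref{sec:counts} contains the two counts, and Section~\ref{sec:decomposition} treats the cases $\Delta=d^2$ and $\Delta=0$. We assemble the proof in Section~\ref{sec:mnm}. From measure theory we use two facts: a nonzero polynomial on $K^n$ is nonzero almost everywhere, and a polynomial map $K^N\to K^n$ with $N<n$ has an image of measure zero.

\section{Stability notions and the likelihood}\label{sec:stability}

We call $Y\in\Mat_{p,q}^m$ a \emph{tuple of size} $(p,q)$. Two tuples $Y$ and $Y'$ are \emph{isomorphic} if there are $g\in\GL_p(K)$ and $h\in\GL_q(K)$ with $Y_i'=gY_ih^{-1}$ for all $i$. Direct sums of tuples are formed by taking block diagonal matrices. The following terminology is King's \cite{King}. All subspaces are taken over $K$.

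\begin{definition}
A \emph{subrepresentation} of $Y$ is a pair of subspaces $U\subseteq K^p$ and $V\subseteq K^q$ with $Y_iV\subseteq U$ for all $i$. Its \emph{weight} is
$$
\sigma(U,V)=p\dim V-q\dim U .
$$
The \emph{trivial} subrepresentations $(0,0)$ and $(K^p,K^q)$ have weight zero. The tuple $Y$ is
\begin{itemize}
\item \emph{unstable} if some subrepresentation has positive weight;
\item \emph{stable} if every nontrivial subrepresentation has negative weight;
\item \emph{polystable} if it is isomorphic to a direct sum of stable tuples whose sizes are proportional to $(p,q)$.
\end{itemize}
\end{definition}

These properties are invariant under isomorphism. The goal of this section is the following statement.

\begin{proposition}\label{prop:likelihood}
Let $Y\in\Mat_{p,q}^m$.
\begin{enumerate}
\item If $Y$ is unstable, then $l_Y$ is unbounded above.
\item If $Y$ is stable, then there is exactly one MLE.
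\item If $Y$ is polystable with at least two summands, then there is more than one MLE.
\end{enumerate}
\end{proposition}

\subsection{Change of basis}
Let $T$ be the operator $X\mapsto gXh^{-1}$. The map $\Psi\mapsto T^\dag\Psi T$ permutes $\mathcal M_K(p,q)$, and
$$
l_{TY}(\Psi)=l_Y(T^\dag\Psi T)-m\log|\det T| .
$$
So isomorphic tuples have the same number of MLEs. Moreover, if $\Psi$ is an MLE given $Y$, then the identity $I$ is an MLE given the isomorphic tuple $\Psi^{1/2}Y$.

\subsection{The likelihood along a line}
Let $\mathcal H$ be the real vector space of operators
$$
H\colon X\mapsto AX-XB
$$
on $\Mat_{p,q}$, where $A$ and $B$ are self-adjoint. Each $H$ is self-adjoint and $e^H(X)=e^AXe^{-B}$, so $H\mapsto e^H$ is a bijection from $\mathcal H$ onto $\mathcal M_K(p,q)$. Finding an MLE therefore means minimizing
$$
f(H):=-2\,l_Y(e^H)=\sum_i\langle Y_i,e^HY_i\rangle-m\Tr H .
$$
Choose orthonormal eigenbases $(u_j)$ of $A$ and $(v_k)$ of $B$, with eigenvalues $\lambda_j$ and $\mu_k$. The matrices $u_jv_k^\dag$ form an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_j-\mu_k$. Hence $\Tr H=q\Tr A-p\Tr B$, and
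\begin{equation}\label{eq:line}
f(tH)=\sum_{j,k}w_{jk}\,e^{t(\lambda_j-\mu_k)}-mt\Tr H,
\qquad\text{where } w_{jk}=\sum_i|u_j^\dag Y_iv_k|^2 .
\end{equation}
This is a convex and analytic function of $t\in\R$. Its derivative at $t=0$ is
$$
\sum_i\langle Y_i,AY_i-Y_iB\rangle-m(q\Tr A-p\Tr B).
$$
By convexity, $I$ is an MLE if and only if this derivative vanishes for all $A$ and $B$, that is, if and only if
\begin{equation}\label{eq:critical}
\sum_iY_iY_i^\dag=mq\,I_p\qquad\text{and}\qquad\sum_iY_i^\dag Y_i=mp\,I_q .
\end{equation}

\begin{lemma}\label{lem:ray}
If $Y$ is stable and $0\ne H\in\mathcal H$, then $f(tH)$ is unbounded above for $t\ge0$.
\end{lemma}

\begin{proof}
Suppose it is bounded above. Then \eqref{eq:line} shows that $\Tr H\ge0$, and that $w_{jk}=0$ whenever $\lambda_j>\mu_k$. So for every $s\in\R$ the subspaces
$$
U_s=\operatorname{span}\{u_j\ |\ \lambda_j\le s\},\qquad V_s=\operatorname{span}\{v_k\ |\ \mu_k\le s\}
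$$
form a subrepresentation. Its weight is $\sum_{j,k}(\mathbf 1_{\mu_k\le s}-\mathbf 1_{\lambda_j\le s})$, and therefore
$$
\int_\R\sigma(U_s,V_s)\,ds=\sum_{j,k}(\lambda_j-\mu_k)=\Tr H\ge0 .
$$
Since $H\neq0$, the numbers $\lambda_j,\mu_k$ are not all equal. For $s$ strictly between the smallest and the largest of them, $(U_s,V_s)$ is nontrivial and so has negative weight. For no $s$ is the weight positive. Thus the integral is negative, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:likelihood}]
(1) Let $(U,V)$ have positive weight, and let $A$ and $B$ be the orthogonal projections onto $U^\perp$ and $V^\perp$. If $\lambda_j>\mu_k$, then $u_j\in U^\perp$ and $v_k\in V$, so $w_{jk}=0$. Also $\Tr H=\sigma(U,V)>0$. By \eqref{eq:line}, $f(tH)\to-\infty$ as $t\to\infty$.

(2) The set $S=\{H\in\mathcal H\ |\ f(H)\le f(0)\}$ is closed. By convexity it is star-shaped about $0$, and by Lemma~\ref{lem:ray} it contains no ray from $0$. Such a set is bounded. Indeed, if $H_n\in S$ and $\|H_n\|\to\infty$, then $S$ contains the ray through any limit point of $H_n/\|H_n\|$. So $S$ is compact and $f$ attains its minimum.

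For uniqueness, change basis so that $I$ is an MLE, and let $e^H$ be any MLE. The convex function $t\mapsto f(tH)$ is minimal at both $0$ and $1$, so it is constant on $[0,1]$. Being analytic, it is constant on $\R$. Lemma~\ref{lem:ray} gives $H=0$.

(3) Consider a summand $W$, of size $(cp,cq)$ say. By (2) and a change of basis, we may assume that $I$ is an MLE given $W$. Then \eqref{eq:critical} gives $\sum_iW_iW_i^\dag=mcq\,I$ and $\sum_iW_i^\dag W_i=mcp\,I$. Replace $W$ by the isomorphic tuple $c^{-1/2}W$, and do the same for every summand. The direct sum $Y$ now satisfies \eqref{eq:critical}, so $I$ is an MLE.

Let $A$ and $B$ be the coordinate projections onto the first summand. Then $H\neq0$, while $HY_i=0$ for all $i$ and $\Tr H=0$. So $f(H)=f(0)$, and $e^H$ is a second MLE.
\end{proof}

\section{Two dimension counts}\label{sec:counts}

\subsection{Counting subspaces}

\begin{proposition}\label{prop:generic}
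Suppose that $\Delta<0$, or that $d=1$ and $\Delta\le1$. Then almost all tuples of size $(p,q)$ are stable.
\end{proposition}

\begin{proof}
Fix integers $0\le a\le p$ and $0\le b\le q$ such that $(a,b)\neq(0,0),(p,q)$ and $\sigma:=pb-qa\ge0$. Put $c=p-a$. These conditions force $b,c\ge1$. It suffices to show that the tuples with a subrepresentation $(U,V)$ of dimensions $(a,b)$ form a set of measure zero.

After a permutation of the coordinates in $K^p$ and in $K^q$, the subspaces $U$ and $V$ are the column spans of matrices $\binom{I_a}{E}$ and $\binom{I_b}{F}$. Then
$$
Y_i=\begin{pmatrix}I_a&0\\E&I_c\end{pmatrix}
\begin{pmatrix}*&*\\0&*\end{pmatrix}
\begin{pmatrix}I_b&0\\-F&I_{q-b}\end{pmatrix},
$$
where the zero block of the middle factor has size $c\times b$. So our set is covered by finitely many polynomial images of $K^{mpq+e}$, where
$$
e=ac+b(q-b)-mbc .
$$
We must show that $e<0$. Substituting $qa=pb-\sigma$ and $p(q-b)=qc-\sigma$ gives
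\begin{equation}\label{eq:identity}
pq\,e=bc\,\Delta-\sigma\,(pc+qb).
\end{equation}
If $\Delta<0$, the right side is negative. Now let $d=1$ and $\Delta\le1$. Coprimality gives $\sigma\ne0$, so $\sigma\ge1$. The right side is then at most $bc-(pc+qb)\le bc-c^2-b^2<0$.
\end{proof}

\subsection{Counting endomorphisms}
The \emph{endomorphism algebra} of $Y$ is
$$
\End(Y)=\{(g,h)\in\Mat_{p,p}\times\Mat_{q,q}\ |\ gY_i=Y_ih\text{ for all }i\}.
$$

\begin{proposition}\label{prop:schur}
If $Y$ is a stable tuple of size $(p,q)$, then $\Delta\le\dim_K\End(Y)\le d$.
\end{proposition}

\begin{proof}
The lower bound holds because $\End(Y)$ is defined by $mpq$ linear equations in $p^2+q^2$ unknowns.

Let $(g,h)\in\End(Y)$. Both $(\ker g,\ker h)$ and $(\operatorname{im}g,\operatorname{im}h)$ are subrepresentations, and by rank--nullity their weights add up to zero. Neither weight is positive, so both vanish. Hence $(\ker g,\ker h)$ is trivial, which means that $(g,h)$ is either invertible or zero. So $\End(Y)$ is a division algebra. As $K^p$ and $K^q$ are vector spaces over it, $\dim_K\End(Y)$ divides both $p$ and $q$.
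\end{proof}

\begin{corollary}\label{cor:unstable}
If $\Delta>d^2$, then every tuple of size $(p,q)$ is unstable.
\end{corollary}

\begin{proof}
Suppose $Y$ is not unstable. Choose a minimal nonzero subrepresentation $(U,V)$ of weight zero. Its dimensions are $(kp',kq')$ for an integer $k\ge1$. Let $W$ be the tuple of restricted maps $V\to U$. A subrepresentation of $W$ is also one of $Y$, and its two weights differ by the positive factor $k/d$. So $W$ is stable, by minimality. Proposition~\ref{prop:schur} applied to $W$ gives $k^2\Delta(p',q')\le k$. Hence $\Delta(p',q')\le1$, that is, $\Delta\le d^2$.
\end{proof}

\section{Generic decomposition}\label{sec:decomposition}

\begin{proposition}\label{prop:real}
If $\Delta=d^2$, then there is a stable tuple $W$ of size $(p',q')$ such that almost all tuples of size $(p,q)$ are isomorphic to $W^{\oplus d}$.
\end{proposition}

\begin{proof}
We have $\Delta(p',q')=1$ and $\gcd(p',q')=1$. By Proposition~\ref{prop:generic} there is a stable tuple $W$ of size $(p',q')$, and by Proposition~\ref{prop:schur} we have $\End(W)=K$. Put $Z=W^{\oplus d}$. An endomorphism of $Z$ is a $d\times d$ array of endomorphisms of $W$, so $\dim\End(Z)=d^2$.

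For any $Y\in\Mat_{p,q}^m$, consider the linear map
$$
L_Y\colon\Mat_{p,p}\times\Mat_{q,q}\to\Mat_{p,q}^m,\qquad(g,h)\mapsto(gZ_i-Y_ih)_{i=1}^m .
$$
The kernel of $L_Z$ is $\End(Z)$, so $L_Z$ has rank $p^2+q^2-d^2=mpq$. Thus it has a linear right inverse $R$. Write $\iota=(I_p,I_q)$ and set
\begin{equation}\label{eq:iso}
(g_Y,h_Y)=\iota-R\,(L_YR)^{-1}L_Y\,\iota .
\end{equation}
This is a rational function of $Y$, and it lies in $\ker L_Y$ wherever $L_YR$ is invertible. At $Y=Z$ we have $L_ZR=I$ and $L_Z\iota=0$, so its value there is $\iota$. Hence $\det(L_YR)$, $\det g_Y$ and $\det h_Y$ are nonzero rational functions of $Y$. For almost all $Y$ they are defined and nonzero, and then $Y_i=g_YZ_ih_Y^{-1}$ for all $i$.
\end{proof}

\begin{proposition}\label{prop:isotropic}
If $\Delta=0$, then almost all tuples of size $(p,q)$ are polystable. Those with $d$ summands include a nonempty open set.
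\end{proposition}

\begin{proof}
The equation $p'^2+q'^2=mp'q'$ with $p',q'$ coprime forces $p'=q'=1$. So $m=2$ and $p=q=d$. For almost all $Y$, the matrix $Y_1$ is invertible and the characteristic polynomial $\chi$ of $N=Y_1^{-1}Y_2$ has nonzero discriminant. Then $Y$ is isomorphic to $(I,N)$, and
$$
K^d=\bigoplus_\phi\ker\phi(N),
$$
where $\phi$ runs over the monic irreducible factors of $\chi$ over $K$. So $Y$ is isomorphic to a direct sum of square tuples $(I,N_\phi)$, where $N_\phi$ has characteristic polynomial $\phi$.

Each summand is stable. Indeed, a subrepresentation $(U,V)$ of $(I,N_\phi)$ has $V\subseteq U$. Its weight is therefore negative unless $U=V$, in which case $V$ is invariant under $N_\phi$. Since $\phi$ is irreducible, $V$ is then zero or the whole space.

Finally, for all $Y$ near $(I,\operatorname{diag}(1,2,\dots,d))$, the polynomial $\chi$ has $d$ distinct roots in $K$. This gives $d$ summands.
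\end{proof}

\section{Matrix normal models}\label{sec:mnm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each case we apply Proposition~\ref{prop:likelihood}.

(1) If $\Delta<0$, then almost all $Y$ are stable by Proposition~\ref{prop:generic}, so they have exactly one MLE.

(2) If $\Delta=d^2$ or $\Delta=0$, then almost all $Y$ are polystable by Proposition~\ref{prop:real} or Proposition~\ref{prop:isotropic}, so they have an MLE. If $d=1$, then almost all $Y$ are stable by Proposition~\ref{prop:generic}, and the MLE is unique. If $d>1$, then on a set of positive measure $Y$ has $d\ge2$ summands, and the MLE is not unique.

(3) In the remaining case $\Delta>d^2$, every $Y$ is unstable by Corollary~\ref{cor:unstable}, so $l_Y$ is unbounded above.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thresholds}]
By Theorem~\ref{thm:main}, almost sure boundedness and almost sure existence are each equivalent to $\Delta\le d^2$, that is, to $m\ge r$. Almost sure unique existence is equivalent to the same condition when $d=1$. When $d>1$, it is equivalent to $\Delta<0$, that is, to $m>p/q+q/p$.
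\end{proof}

\begin{remark}
The proof says more in case (2) when $d>1$. Irreducible polynomials have degree one over $\C$ and degree at most two over $\R$. So almost all $Y$ have at least two summands, and hence more than one MLE, unless $K=\R$ and $m=p=q=2$. In that case the MLE is unique when $Y_1^{-1}Y_2$ has non-real eigenvalues, and is not unique when it has distinct real eigenvalues. This recovers the dichotomy in \cite[Section~4.3]{ST}.
\end{remark}

\begin{example}
Take $m=2$ and $q=4$, as in \cite[Example~1.1]{DKH}, so that $\Delta=(p-4)^2$. For $p=5$, almost all data are stable. For $p=6$ and $p=8$, almost all data split into two and four copies of a stable tuple, of size $(3,2)$ and $(2,1)$ respectively. For $p=7$, coprimality would force a tuple that is not unstable to be stable. Its endomorphism algebra would then have dimension at least $9$ and at most $1$. So the likelihood is always unbounded.
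\end{example}

\begin{thebibliography}{99}

\bibitem{AKRS} C.~Am\'endola, K.~Kohn, P.~Reichenbach and A.~Seigal, {\it Invariant theory and scaling algorithms for maximum likelihood estimation}, SIAM J. Appl. Algebra Geom.~{\bf 5} (2021), 304--337. {\tt arXiv:2003.13662}.

\bibitem{BD} M.~B\"urgin and J.~Draisma, {\it The Hilbert null-cone on tuples of matrices and bilinear forms}, Math. Z.~{\bf 254} (2006), 785--809.

\bibitem{DM} H.~Derksen and V.~Makam, {\it Maximum likelihood estimation for matrix normal models via quiver representations}, SIAM J. Appl. Algebra Geom.~{\bf 5} (2021), 338--365. {\tt arXiv:2007.10206}.

\bibitem{DMW} H.~Derksen, V.~Makam and M.~Walter, {\it Maximum likelihood estimation for tensor normal models via castling transforms}, Forum Math. Sigma~{\bf 10} (2022), e50. {\tt arXiv:2011.03849}.

\bibitem{Drezet} J.-M.~Dr\'ezet, {\it Fibr\'es exceptionnels et vari\'et\'es de modules de faisceaux semi-stables sur $\mathbb P_2(\C)$}, J. Reine Angew. Math.~{\bf 380} (1987), 14--58.

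\bibitem{DKH} M.~Drton, S.~Kuriki and P.~Hoff, {\it Existence and uniqueness of the Kronecker covariance MLE}, Ann. Statist.~{\bf 49} (2021), 2721--2754. {\tt arXiv:2003.06024}.

\bibitem{Kac} V.~Kac, {\it Infinite root systems, representations of graphs and invariant theory}, Invent. Math.~{\bf 56} (1980), 57--92.

\bibitem{KN} G.~Kempf and L.~Ness, {\it The length of vectors in representation spaces}, Algebraic geometry (Copenhagen, 1978), Lecture Notes in Math.~{\bf 732}, Springer, 1979, 233--243.

\bibitem{King} A.~D.~King, {\it Moduli of representations of finite-dimensional algebras}, Quart. J. Math. Oxford Ser.~(2)~{\bf 45} (1994), 515--530.

\bibitem{Reineke} M.~Reineke, {\it Expander representations of quivers}, {\tt arXiv:2411.15609}, 2024.

\bibitem{Schofield} A.~Schofield, {\it General representations of quivers}, Proc. London Math. Soc.~(3)~{\bf 65} (1992), 46--64.

\bibitem{ST} I.~Soloveychik and D.~Trushin, {\it Gaussian and robust Kronecker product covariance estimation: existence and uniqueness}, J. Multivariate Anal.~{\bf 149} (2016), 92--113. {\tt arXiv:1512.00336}.

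\bibitem{Wiesel} A.~Wiesel, {\it Geodesic convexity and covariance estimation}, IEEE Trans. Signal Process.~{\bf 60} (2012), 6182--6189.

\end{thebibliography}
\end{document}
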